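\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\shc}{shc}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\s}{\mathsf s}
\newcommand{\ts}{\tau^{\mathrm s}}
\newcommand{\ls}{\lambda_{\mathrm{soft}}}
\newcommand{\lb}{\lambda_{\mathrm B}}

\title{Specialization of softmax attention heads is a sharp transition:\\ exact time and fluctuations in the single-location model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention heads often specialize abruptly after a plateau. In the $D$-dimensional single-location model, Sagitova, Duranthon and Zdeborov\'a placed this event at a time of order $\log D$, for a small mean signal and a small initialization, and conjectured that it is a sharp transition. In the first part, we prove their conjecture for online SGD with softmax heads, for every centred signal and every initialization scale. We also prove it for a signal with a constant component of any size, when the initialization is small. The leading constant is explicit. For slightly smaller learning rates we obtain a $\log\log D$ correction and the law of the order-one fluctuations. In the second part, we compare activations: from a small initialization, Bayes-softmax heads specialize sooner than softmax heads, by a factor exponential in the squared mean signal.
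\end{abstract}

\section{Introduction}

The heads of a transformer often acquire their roles suddenly, after a stretch of training in which little seems to happen \cite{drops}. Can the moment of this change be predicted, and which properties of the data and of the attention determine it?

The staged emergence of heads has been analysed for in-context regression \cite{chen,zhang} and for sparse attention patterns \cite{yuksel}. The closest work is that of Sagitova, Duranthon and Zdeborov\'a \cite{SDZ}, who train $H$ heads by online stochastic gradient descent (SGD) on a multi-feature version of single-location regression \cite{marion}. Their proposition on the specialization phase states that the heads separate at a time $\ts=\Theta(\log D)$, if both the mean signal and the initialization scale $\eta$ are small. The supporting lemma treats a centred signal and gives escape with constant probability after $O(D^{1+2\zeta}\log D)$ samples, for any $\zeta>0$. They conjecture that $\ts/\log(\sqrt D/\eta)$ has a deterministic limit, independent of $\eta$ and of the threshold defining $\ts$. The later work \cite{CDZ} locates transitions of the empirical risk minimizer with the replica method and relates them to online learning. We know of no earlier proof of the conjecture.

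Here we follow the discrete SGD iterates from the random initialization to the end of the plateau. There are three difficulties. One must identify the saddle that is reached from an initialization of order one. One must show that this saddle is unstable when the mean is large, although its curvature is the average of a function of both signs. Finally, the saddle is degenerate, and the heads are still approaching it when they begin to split.

Several ingredients have precedents. Symmetric plateaus of logarithmic length are classical in committee machines \cite{saad,biehl}, and the curvature created by splitting a unit was studied in \cite{fukumizu}. Reductions of SGD to order parameters and escape times in index models appear in \cite{BGJ1,BGJ2,arnaboldi}. For diffusions near a hyperbolic equilibrium, the exit time and its fluctuations are described in \cite{kifer,bakhtin}. The power-law relaxation of redundant units is known from \cite{richert,xudu}. The idea that an unstable eigenvalue gives the conjectured limit is the heuristic of \cite{SDZ}.

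We obtain three results, for a class of signals that contains all the synthetic distributions of \cite{SDZ}.
\begin{itemize}
\item[(i)] We prove that $\ts/\log(\sqrt D/\eta)\to1/\lambda$ in probability, with $\lambda$ explicit. For the softmax, either one of the two smallness assumptions of \cite{SDZ} suffices. As a consequence, $O(D\log D)$ samples are enough.
\item[(ii)] We determine $\ts$ up to an error proportional to the threshold, as a function of the initial weights. The expansion contains a $\log\log D$ term that is absent from the heuristic of \cite{SDZ}.
\item[(iii)] We show that for a mean signal of large norm $\mu$, the plateau is $e^{\mu^2/12+O(\log\mu)}$ times longer for the softmax than for the Bayes-softmax.
\end{itemize}

\textbf{Notations.} The Euclidean and Frobenius norms are both written $|\cdot|$. The vectors $e_\ell$ form the canonical basis of $\R^L$, $\one\in\R^H$ is the all-ones vector, and $P=I_H-\one\one^\top/H$. A matrix $m$ has rows $m_h$ and columns $m_{:f}$, and $\diam m=\max_{h,h'}|m_h-m_{h'}|$. The entrywise square of $g$ is $g^{\odot2}$. We write $\sigma$ for the softmax on $\R^L$ and $J=\mathrm{Diag}(\sigma)-\sigma\sigma^\top$ for its Jacobian.

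\section{Task and data model}

We use the model of \cite{SDZ}, with $L\ge3$, $H\ge2$ and $F\ge1$ fixed and $D\to\infty$.

\subsection{Distribution of the sequences}

The spikes are the rows of $k^*\in\R^{F\times D}$, drawn once and independently from $\mathcal N(0,I_D/D)$. Each sequence $X\in\R^{L\times D}$ has its own uniform index $\epsilon\in\{1,\dots,L\}$ and its own independent weights $\theta\sim P_\theta$. Given these, the tokens are independent and $X_\ell\sim\mathcal N(\delta_{\ell,\epsilon}k^{*\top}\theta,I_D)$. The label is $X_\epsilon$.

Put $\bar\theta=\E\theta$, $\mu=|\bar\theta|$ and $\Sigma=\mathrm{Cov}\,\theta$. Throughout, we assume that
\begin{equation}\label{eq:ass}
\theta\text{ has moments of all orders},\qquad\Sigma\ne0,\qquad\Sigma\bar\theta=0 .
\end{equation}
The last condition says that $\theta$ does not fluctuate along its mean. It holds for every centred law, including the Gaussian laws of \cite{SDZ}. It also holds for their flipping spikes, where $\theta=(\sqrt{\nu_1},\pm\sqrt{\nu_2})$, or $\theta$ is a fixed multiple of a uniformly chosen basis vector.

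Let $\nu>0$ be the largest eigenvalue of $\Sigma$ and $\Pi$ the projector on its eigenspace. Let $\hat\theta=\bar\theta/\mu$, with $\hat\theta=0$ if $\mu=0$.

\subsection{Attention and training}

The keys $k\in\R^{H\times D}$ give scores $\chi=kX^\top\in\R^{H\times L}$. The estimator is $X^\top\s(\chi,b)$, where
\[
\textbf{softmax: }\ \s=\frac1H\sum_h\sigma(\chi_h),
\qquad
\textbf{Bayes-softmax: }\ \s_\ell=\frac{\sum_he^{\chi_{h\ell}+b_h}}{\sum_{h,\ell'}e^{\chi_{h\ell'}+b_h}} .
\]
Initially $b=0$ and the $k_h$ are independent with law $\mathcal N(0,\eta^2I_D/D)$, where $\eta>0$ is fixed. Each step of SGD updates $(k,b)$ with learning rate $\gamma$, using the average of $D^{-1}|X_\epsilon-X^\top\s|^2$ over $N_b$ fresh sequences. Step $t$ corresponds to the time $\tau=\gamma t$. We set
\[
\alpha=\gamma D/N_b,\qquad\rho=\gamma+\alpha .
\]
The condition $\rho\to0$ covers both gradient-flow scalings singled out in \cite{SDZ}: $N_b=\Theta(D)$ with $\gamma=o(1)$, and $N_b=\Theta(1)$ with $\gamma=o(1/D)$.

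\section{Dynamics of the heads}

The order parameters are $m=kk^{*\top}$ and $Q=k_\perp k_\perp^\top$, where $k_\perp$ is the part of $k$ orthogonal to the spikes. For a threshold $\delta>0$, the specialization time is
\[
\ts=\min\{\gamma t:\ \diam m_t>\delta\},
\]
where $m_t$ is the matrix $m$ after $t$ steps.

Before this time the heads are close to an exchangeable state $m=x\one\hat\theta^\top$, $Q=A\one\one^\top+SP$, $b=0$, which we denote by $u=(x,A,S)$. Its scores and its loss are
\[
\chi_{h\ell}=xY_\ell+\sqrt A\,\xi_\ell+\sqrt S\,\zeta_{h\ell},\qquad E(u)=\E|e_\epsilon-\s(\chi,0)|^2 .
\]
Here $Y\sim\mathcal N(\mu e_\epsilon,I_L)$ given $\epsilon$, while $\xi\sim\mathcal N(0,I_L)$ and the columns $\zeta_{:\ell}\sim\mathcal N(0,P)$ are independent of each other and of $(\epsilon,Y)$. On these states the limiting dynamics is
\begin{equation}\label{eq:flow}
\dot x=-\frac1H\partial_xE,\qquad\dot A=-\frac4HA\,\partial_AE,\qquad\dot S=-\frac4{H-1}S\,\partial_SE,\qquad u(0)=(0,\eta^2/H,\eta^2).
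\end{equation}
At $u^*=(\mu,0,0)$ the attention equals $\pi=\sigma(\mu Y)$, which is the posterior law of $\epsilon$ given $Y$. We call $(\mu,\eta)$ \emph{admissible} if the solution $u(\tau)$ of \eqref{eq:flow} converges to $u^*$.

\begin{proposition}[Unspecialized phase]\label{prop:flow}
\leavevmode
\begin{itemize}
\item[(a)] For the softmax and every $\eta>0$, there is $\mu_0>0$ such that $(\mu,\eta)$ is admissible for $0\le\mu\le\mu_0$.
\item[(b)] For both activations and every $\mu\ge0$, there is $\eta_0>0$ such that $(\mu,\eta)$ is admissible for $0<\eta\le\eta_0$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:flow}. Part (a) rests on a correlation inequality for the softmax of Gaussian vectors, Lemma~\ref{lem:corr}, which holds at every variance.

The rate at which the heads leave $u^*$ is $\lambda=\ls$ for the softmax and $\lambda=\lb$ for the Bayes-softmax, where
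\begin{equation}\label{eq:lambda}
\ls=\frac{2\nu}H\,\E\big[\pi_\epsilon(1-2\pi_\epsilon)|e_\epsilon-\pi|^2\big],\qquad
\lb=\frac{2\nu}H\,\E\big[\pi_\epsilon|e_\epsilon-\pi|^2\big].
\end{equation}

\begin{proposition}[Instability at every signal strength]\label{prop:pos}
For every $\mu\ge0$, $0<\ls<\lb$.
\end{proposition}

For large $\mu$, the factor $1-2\pi_\epsilon$ is negative with high probability. The proof in Appendix~\ref{app:saddle} shows that the terms involving two tokens cancel exactly, and that those involving three tokens have a positive mean. We can now state the main result.

\begin{theorem}[Dynamical phase transition]\label{thm:main}
Assume \eqref{eq:ass}, and let $(\mu,\eta)$ be admissible, for instance as in Proposition~\ref{prop:flow}. There are deterministic constants $\delta_0,C,K>0$ and $\kappa,C_\eta\in\R$, with $\kappa$ independent of $\eta$, such that the following holds for every $\delta\in(0,\delta_0]$ as $D\to\infty$.
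\begin{itemize}
\item[(i)] If $\rho\to0$, at any speed, then
\[
\frac{\ts}{\log(\sqrt D/\eta)}\longrightarrow\frac1\lambda\qquad\text{in probability.}
\]
\item[(ii)] Let $z_0=Pm_0\Pi$, which is a function of the initial overlaps. If $\rho\le(\log D)^{-K}$, then with probability tending to one
\begin{gather}
\Big|\lambda\ts-\log\frac\delta{\diam z_0}-\kappa\log\log D-C_\eta\Big|\le C\delta,\label{eq:time}\\
\Big|m_{\ts/\gamma}\,(I_F-\hat\theta\hat\theta^\top)-\delta\,\frac{z_0}{\diam z_0}\Big|\le C\delta^2.\label{eq:shape}
\end{gather}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:escape}. Since $\lambda$ depends on neither $\eta$ nor $\delta$, part (i) is the conjecture of \cite{SDZ}. For softmax heads and a centred signal it holds with no smallness assumption on $\eta$ or $\Sigma$.

\medskip
\textbf{Fluctuations.} The matrix $\sqrt D\,m_0/\eta$ converges in law to a standard Gaussian matrix. Hence \eqref{eq:time} reads
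\[
\lambda\ts=\log\frac{\delta\sqrt D}\eta+\kappa\log\log D+C_\eta-\log\mathcal R_D+O(\delta),\qquad
\mathcal R_D\ \Longrightarrow\ \max_{h,h'}|g_h-g_{h'}|,
\]
where $g_1,\dots,g_H$ are independent standard Gaussian vectors in the top eigenspace of $\Sigma$. The transition therefore has a window of order one. By \eqref{eq:shape}, the first split lies in that eigenspace up to $O(\delta^2)$, and it is a magnified copy of the initial overlaps.

\medskip
\textbf{Slow approach to the saddle.} The loss is only quartic in the uninformative differences between the heads. Their squared size $S$ therefore decays like $1/\tau$, and the growth rate of the splitting mode is about $\lambda-\kappa/\tau$. Integrating up to a time of order $\log D$ produces the $\log\log D$ term. The constant $\kappa$ is given by \eqref{eq:kappa}. For a centred signal it exceeds $1/2$ (Proposition~\ref{prop:comp}), so $\ts-\lambda^{-1}\log(\sqrt D/\eta)$ diverges. The heuristic of \cite{SDZ} gives a bounded difference.

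\begin{corollary}[Sample complexity]\label{cor:samples}
In the setting of Theorem~\ref{thm:main}, fix $\delta\le\delta_0$ and $\varepsilon>0$. There are $\rho_0,D_0>0$ such that, if $\rho\le\rho_0$ and $D\ge D_0$, then with probability at least $1-\varepsilon$ the number of sequences used up to $\ts$ is within a factor $1\pm\varepsilon$ of $D\log D/(2\lambda\alpha)$.
\end{corollary}

Taking $N_b=1$ and $\gamma=\alpha/D$, with $\alpha$ a small constant, gives specialization after $\Theta(D\log D)$ samples.

\section{Speed of specialization for the two activations}

The activations were compared in \cite{SDZ} through their final error. Theorem~\ref{thm:main} lets us compare the lengths of their plateaus.

\begin{proposition}[Softmax versus Bayes-softmax]\label{prop:comp}
If $\mu=0$, then
\begin{align*}
\ls&=\frac{2\nu(L-1)(L-2)}{HL^3},&\kappa_{\mathrm{soft}}&=\frac12+\frac{(3H-2)\nu}{2L},\\
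\lb&=\frac{2\nu(L-1)}{HL^2},&\kappa_{\mathrm B}&=\frac12+\frac{3\nu}{2L}.
\end{align*}
If $\mu\to\infty$ with $L,H,\nu$ fixed, then $\ls=e^{-\mu^2/3+O(\log\mu)}$ and $\lb=e^{-\mu^2/4+O(\log\mu)}$.
\end{proposition}

The proof is in Appendix~\ref{app:comp}. The two rates at $\mu=0$ agree with the Hessian at the origin computed in \cite{SDZ}, and their ratio is only $L/(L-2)$.

A strong mean separates the activations much more. Most sequences are then solved without specialization, and learning is driven by the rare ambiguous ones. The Bayes-softmax learns to split from sequences with two plausible tokens, while the softmax needs three. In this comparison $\eta$ is chosen as in Proposition~\ref{prop:flow}(b), and $D\to\infty$ before $\mu\to\infty$.

\section{Conclusion and limitations}

In the regimes above, head specialization under online SGD is a sharp transition. Its leading time is set by the posterior $\pi$, its first correction by the slow merging of the heads, and its fluctuations by the initial overlaps.

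Some cases of the statements in \cite{SDZ} are not covered. We do not treat the softmax-1 activation, nor signals with $\Sigma\bar\theta\ne0$. We have not proved admissibility outside the ranges of Proposition~\ref{prop:flow}, for example when $\mu$ and $\eta$ are both large. There, Theorem~\ref{thm:main} reduces the conjecture to the convergence of the three-dimensional equation \eqref{eq:flow}. Our results concern the first specialization event, and the later stages remain open.

\appendix
\section{Proofs}

\subsection{Reduction of SGD to the order parameters}

A state is a triple $\omega=(m,Q,b)$ with $Q\succeq0$. Put $f(\chi,b)=|e_\epsilon-\s(\chi,b)|^2$. With independent standard Gaussian matrices $\Xi,\Xi'$, let $\chi^*=\theta e_\epsilon^\top+\Xi$ and $\chi=m\chi^*+Q^{1/2}\Xi'$. Define
\[
\mathcal E(\omega)=\E f,\qquad\Gamma(\omega)=\frac12\sum_\ell\E\nabla^2_{\chi_{:\ell}}f,\qquad\Gamma_\star(\omega)=\frac12\E\nabla^2_{\chi_{:\epsilon}}f .
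\]
All derivatives of $f$ are bounded. Gaussian integration by parts turns a derivative in $Q$ into two derivatives in $\chi$; in particular $\nabla_Q\mathcal E=\Gamma$. These expectations are therefore smooth up to the boundary of the cone $Q\succeq0$, with bounded derivatives. The limiting drift is
\[
V(\omega)=\big(-\nabla_m\mathcal E,\ -2(\Gamma Q+Q\Gamma),\ -\nabla_b\mathcal E\big).
\]

Let $m'=m(I-\hat\theta\hat\theta^\top)$. By \eqref{eq:ass}, given $\epsilon$, the columns of $(I-\hat\theta\hat\theta^\top)\chi^*$ are independent, centred, and independent of $\hat\theta^\top\chi^*$. Their covariances are $I-\hat\theta\hat\theta^\top+\delta_{\ell,\epsilon}\Sigma$. A Taylor expansion gives
\begin{equation}\label{eq:grad}
\nabla_{m'}\mathcal E=2\Gamma m'+2\Gamma_\star m'\Sigma+O(|m'|^2).
\end{equation}

Let $\mathcal M$ be the linear span of the exchangeable states, let $\mathcal Z=\{(Pm\Pi,0,0):m\in\R^{H\times F}\}$, and let $\mathcal W$ be the orthogonal complement of $\mathcal M\oplus\mathcal Z$. We decompose
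\[
\omega=u+z+w,\qquad v=z+w .
\]
The $Q$-part of $u$ is the average of $Q$ over permutations of the heads, so $u$ is a state.

By \eqref{eq:grad}, permutation symmetry and $\one^\top\nabla_b\mathcal E=0$, we have $V(u)\in\mathcal M$. At $u$, the matrix $\Gamma$ has an eigenvalue $\Gamma^\parallel=\partial_AE/H$ on $\one$ and an eigenvalue $\Gamma^\perp=\partial_SE/(H-1)$ on $\one^\perp$. Thus $\dot u=V(u)$ is exactly \eqref{eq:flow}. If $\mu=0$ the coordinate $x$ is absent from $\mathcal M$. This is consistent with \eqref{eq:flow}, since $E$ is then even in $x$ and $x\equiv0$.

Define $\Gamma_\star^\parallel$ and $\Gamma_\star^\perp$ as the corresponding eigenvalues of $\Gamma_\star(u)$. By \eqref{eq:grad}, the $\mathcal Z$-component of $V(\omega)$ is
\begin{equation}\label{eq:Lambda}
\Lambda(u)z+O(|v|^2),\qquad\text{where}\quad\Lambda=-2\Gamma^\perp-2\nu\Gamma_\star^\perp .
\end{equation}

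Write $d=D^{-1/2}$ and $p=k^*k^{*\top}$. Constants that depend on the parameter $B$ below carry it as a subscript.

\begin{lemma}[One step of SGD]\label{lem:step}
Fix $k^*$ with $|p-I|\le Bd$, let $\rho\le1$, and let $D$ be large. While $\omega_t$ lies in a fixed bounded set,
\[
\omega_{t+1}=\omega_t+\gamma\big[V(\omega_t)+V_D(\omega_t)+r_t\big]+M_{t+1}-M_t .
\]
Here $M$ is a martingale with $M_0=0$ whose increments have conditional second moment at most $C\gamma\rho d^2$. The field $V_D$ has only a $Q$-component, satisfies $V_D(u)\in\mathcal M$, and has $C^1$ norm at most $C\rho$. The remainder satisfies $|r_t|\le C_Bd$, and its $m$-component satisfies
\begin{equation}\label{eq:rem}
|Pr_t^m|\le C_Bd\,|v_t|^{1/2}\le|v_t|^2+C_B'd^{4/3}.
\end{equation}
\end{lemma}

The last bound matters because $|z_0|$ is itself of order $d$.

\begin{proof}
The loss of one sequence is $(e_\epsilon-\s)^\top(XX^\top/D)(e_\epsilon-\s)$, and $XX^\top/D-I$ is $O(d)$ in every $L^q$. Its gradient in $k$ is therefore
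\[
g=\big(\nabla_\chi f+O(|XX^\top/D-I|)\big)X,
\]
and its gradient in $b$ is $\nabla_bf+O(d)$ in every $L^q$. For a deterministic unit vector $a\in\R^D$, $Xa$ is $O(1)$ in every $L^q$. It follows that
\[
\E|ga|^2\le C,\qquad\E|g|^4\le CD^2,\qquad|\E g-\E(\nabla_\chi f)X|\le Cd .
\]

The true scores are $mp^{-1}k^*X^\top+k_\perp X_\perp^\top$. Moreover $k^*X^\top=p\theta e_\epsilon^\top+p^{1/2}\Xi=\chi^*+O_B(d)$ in every $L^q$. Using integration by parts in $X_\perp$ for the second identity, we get
\begin{gather*}
\E gk^{*\top}=\nabla_m\mathcal E+O_B(d),\qquad\E g_\perp=2\Gamma k_\perp+O_B(d),\\
D^{-1}\E g_\perp g_\perp^\top=\E\,\nabla_\chi f\,\nabla_\chi f^\top+O_B(d).
\end{gather*}
If $\bar g$ is the batch average, then $m$ changes by $-\gamma\bar gk^{*\top}$ and $Q$ changes by $-\gamma(\bar g_\perp k_\perp^\top+k_\perp\bar g_\perp^\top)+\gamma^2\bar g_\perp\bar g_\perp^\top$. This gives the stated drift, with the $Q$-component of $V_D$ equal to
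\[
4\gamma(1-1/N_b)\,\Gamma Q\Gamma+\alpha\,\E\,\nabla_\chi f\,\nabla_\chi f^\top .
\]
This field is smooth and commutes with permutations of the heads.

The terms linear in the centred gradients have variance $O(\gamma^2/N_b)=O(\gamma\alpha d^2)$. The remaining term is $\gamma^2N_b^{-2}\sum_{i,j}\tilde g_i\tilde g_j^\top$, where the $\tilde g_i$ are independent copies of $g_\perp-\E g_\perp$. Its diagonal part has variance $O(\gamma^4D^2/N_b^3)=O(\gamma\alpha^3d^2)$. Distinct unordered pairs $i\ne j$ are uncorrelated, and $\E|\tilde g_1\tilde g_2^\top|^2\le CD$. So the off-diagonal part has variance $O(\gamma^4D/N_b^2)=O(\gamma^2\alpha^2d^2)$.

It remains to prove \eqref{eq:rem}. We have $r^m=\nabla_m\mathcal E-\E gk^{*\top}$. In the first term, realize the scores as $m\chi^*+k_\perp X_\perp^\top$. Along a unit direction in $(k,b)$, the derivatives of these scores and of the true scores are $O(1)$ and differ by $O_B(d)$ in every $L^q$. Hence $r^m$ is $C_Bd$-Lipschitz in $(k,b)$ on bounded sets.

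By rotation invariance, $r^m$ depends only on the state. It commutes with permutations, so $Pr^m=0$ at exchangeable states. Now write $k=mp^{-1}k^*+Q^{1/2}O$, where the rows of $O$ are orthonormal and orthogonal to the spikes. The matrix square root is $\frac12$-H\"older, so replacing $\omega$ by $u$ in this formula moves $(k,b)$ by at most $C|v|^{1/2}$. This proves the first inequality. The second is Young's inequality.
\end{proof}

\subsection{The unspecialized dynamics}\label{app:flow}

\begin{lemma}[Correlation inequality for the softmax]\label{lem:corr}
Let $(\chi_\ell,\chi'_\ell)$, $\ell\le L$, be independent centred Gaussian pairs, with both variances equal to $2\varsigma>0$ and correlation $\varrho$. Put $\Psi(\varrho)=\E[\sigma(\chi)^\top J(\chi')\chi']$. Then $\Psi(0)=0$, and for $0<\varrho\le1$,
\[
\Psi(\varrho)>0\qquad\text{and}\qquad\Psi(-\varrho)>-\varrho\,\Psi(1).
\]
\end{lemma}

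\begin{proof}
We use three standard facts. In the first two, $\phi$ and $\psi$ are bounded monotone functions.
\begin{itemize}
\item[(F1)] If $R,R'$ have the same law and $\phi,\psi$ are monotone in the same direction, then $\E\phi(R)\psi(R')\le\E\phi(R)\psi(R)$. This holds because their upper level sets are nested.
\item[(F2)] Let $(R,R')$ have a smooth positive density on a product of intervals, whose logarithm has a nonnegative mixed derivative, or let $R=R'$. If $\phi,\psi$ are monotone in opposite directions, then $\E\phi(R)\psi(R')\le\E\phi(R)\,\E\psi(R')$ \cite{lehmann}.
\item[(F3)] A convolution of log-concave functions is log-concave \cite{prekopa}.
\end{itemize}

\emph{Step 1: reduction to two tokens.} We have
\[
\sigma^\top J(\chi')\chi'=\sum_{i<j}\sigma'_i\sigma'_j(\sigma_i-\sigma_j)(\chi'_i-\chi'_j),\qquad\sigma=\sigma(\chi),\quad\sigma'=\sigma(\chi').
\]
Write $\chi_1=g+a$, $\chi_2=g-a$ and $Z=\frac12\sum_{j\ge3}e^{\chi_j}$. These three variables are independent, and $g,a\sim\mathcal N(0,\varsigma)$. Put
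\[
U=\sigma_1+\sigma_2=\frac{e^g\cosh a}{e^g\cosh a+Z},\qquad\phi(a,g,Z)=\frac{\tanh a}a\,U,\qquad\psi(a,g,Z)=\frac{U^2}{\cosh^2a}.
\]
Then $\sigma_1-\sigma_2=a\phi$ and $\sigma_1\sigma_2=\psi/4$, so
\[
\Psi=\tfrac12\tbinom L2\,\E\big[aa'\,\phi(|a|,g,Z)\,\psi(|a'|,g',Z')\big].
\]
In particular $\Psi(0)=0$. Let the correlation be $\pm\varrho$ with $0<\varrho<1$. Summing over the signs of $a$ and $a'$ gives
\begin{equation}\label{eq:Psi}
\Psi(\pm\varrho)=\pm\tfrac12\tbinom L2\varrho\varsigma\;\E\big[\phi(R,g,Z)\,\psi(R',g',Z')\big],
\end{equation}
where $(R,R')$ is independent of the other variables and has density proportional to
\[
rr'\sinh\Big(\frac{\varrho rr'}{\varsigma(1-\varrho^2)}\Big)\exp\Big(-\frac{r^2+r'^2}{2\varsigma(1-\varrho^2)}\Big),\qquad r,r'>0 .
\]
Since $\E[a'\mid a]=\pm\varrho a$, each marginal has density proportional to $r^2e^{-r^2/2\varsigma}$. This is the law of the norm of $\mathcal N(0,\varsigma I_3)$. For $\varrho=1$, \eqref{eq:Psi} holds with $R=R'$. Fact (F2) applies to $(R,R')$ because $x\coth x$ is increasing.

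Formula \eqref{eq:Psi} gives $\Psi(\varrho)>0$. For negative correlation, we must show that the expectation in \eqref{eq:Psi} is less than $\E(\phi\psi)(R,g,Z)$. Both $\phi$ and $\psi$ decrease in $Z$, so by (F1) we may replace $Z'$ by $Z$ and then fix $Z$. Both increase in $g$, so by (F2) for the pair $(g,-g')$ we may take $g$ and $g'$ independent. With bars denoting averages over $g$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\,\bar\phi(R)\bar\psi(R')<\E\,\overline{\phi\psi}(R).
\end{equation}
The function $\bar\psi$ is decreasing, but $\bar\phi$ need not be.

\emph{Step 2: the increasing part of $\bar\phi$.} Let $\phi^\uparrow(a)=\int_0^a(\bar\phi')_+$ and $\phi^\downarrow=\bar\phi-\phi^\uparrow$. Both are bounded, since $(\bar\phi')_+\le\bar U'$.

As a function of $y=\log\cosh a$, $\bar U$ is a Gaussian average of a logistic function, so it is log-concave by (F3). Thus $\partial_y\log\bar U=\overline{U(1-U)}/\bar U$ lies in $(0,1)$ and is nonincreasing. Fix $r>0$ and let $\varpi$ be its value at $a=r$.

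Write $\shc x=\sinh(x)/x$. The inequality $\tanh x\le x$ is equivalent to $(x\coth x)'\le\tanh x$. Integrating over $[\varpi a,a]$ gives $\coth a-\varpi\coth(\varpi a)\le(1-\varpi)\tanh a$. Hence, for $a\ge r$,
\[
(\log\bar\phi)'(a)\le\coth a-\frac1a-(1-\varpi)\tanh a\le\varpi\coth(\varpi a)-\frac1a=\frac{\mathrm d}{\mathrm da}\log\shc(\varpi a).
\]
Since $\shc\ge1$ is increasing, this gives first $\bar\phi(a)\le\bar\phi(r)\shc(\varpi a)$, and then $(\bar\phi'(a))_+\le\bar\phi(r)\frac{\mathrm d}{\mathrm da}\shc(\varpi a)$. Therefore
\[
\phi^\uparrow(a)-\phi^\uparrow(r)\le\bar\phi(r)\big(\shc(\varpi a)-1\big).
\]
This also holds for $a<r$, where the left side is nonpositive. Averaging an exponential over the directions of $\mathcal N(0,\varsigma I_3)$ shows that $\E\shc(\varpi R)=e^{\varsigma\varpi^2/2}$. We obtain
\begin{equation}\label{eq:up}
\E\phi^\uparrow(R)+\phi^\downarrow(r)\le\bar\phi(r)\,e^{\varsigma\varpi^2/2}.
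\end{equation}

\emph{Step 3: the gain from the fluctuations of $g$.} Keep $a=r$, and let $\tilde\E$ be the expectation over $g$ tilted by $U/\bar U$. Integration by parts gives $\tilde\E g=\varsigma\varpi$. Also $\tilde\E[e^{\varpi g-\varsigma\varpi^2/2}\,\bar U/U]=1$. Two applications of Jensen's inequality, and then the Cauchy--Schwarz inequality, give
\[
\frac{\varsigma\varpi^2}2\le\tilde\E\log\frac U{\bar U}\le\log\frac{\overline{U^2}}{\bar U^2}<\log\frac{\overline{U^3}}{\bar U\,\overline{U^2}}=\log\frac{\overline{\phi\psi}(r)}{\bar\phi(r)\bar\psi(r)} .
\]
The strict inequality holds because $U$ is not constant in $g$. With \eqref{eq:up}, this yields
\[
\bar\psi(r)\big[\E\phi^\uparrow(R)+\phi^\downarrow(r)\big]<\overline{\phi\psi}(r)\qquad\text{for every }r>0 .
\]
Finally, (F2) for $\phi^\uparrow$ and (F1) for $\phi^\downarrow$ give
\[
\E\,\bar\phi(R)\bar\psi(R')\le\E\phi^\uparrow(R)\,\E\bar\psi(R)+\E\,\phi^\downarrow(R)\bar\psi(R).
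\]
The last two displays imply \eqref{eq:goal}.
\end{proof}

We next describe the flow near $u^*$. We will use
\begin{equation}\label{eq:ders}
\partial_\ell\sigma=\sigma_\ell(e_\ell-\sigma),\qquad\partial_\ell^2\sigma=\sigma_\ell(1-2\sigma_\ell)(e_\ell-\sigma).
\end{equation}
With all derivatives evaluated at $\mu Y$, define
\begin{gather*}
W=\frac1{2H}\sum_h\nabla^2\sigma[\zeta_h,\zeta_h]\quad\text{(softmax)},\qquad W=\frac1{2H}J\sum_h\zeta_h^{\odot2}\quad\text{(Bayes-softmax)},\\
a_0=\E|J\xi|^2,\quad a_1=2\E|JY|^2,\quad a_2=2\E\,W^\top JY,\quad a_3=2\E|W|^2,\quad a_*=a_3-a_2^2/a_1 .
\end{gather*}

\begin{lemma}[Approach to the saddle]\label{lem:local}
We have $a_0,a_1,a_*>0$. The point $u^*$ is asymptotically stable for \eqref{eq:flow} on $\{A,S\ge0\}$, and its basin contains a relative ball whose radius is locally uniform in $\mu$. The linearization at $u^*$ has eigenvalues $-a_1/H$, $-4a_0/H$ and $0$. If $(\mu,\eta)$ is admissible, then as $\tau\to\infty$,
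\[
S=\frac{H-1}{4a_*\tau}+O\Big(\frac{\log\tau}{\tau^2}\Big),\qquad x-\mu=-\frac{a_2}{a_1}S+O(S^2),\qquad A=O(S^2).
\]
\end{lemma}

\begin{proof}
Since $\E[e_\epsilon\mid Y,\xi,\zeta]=\pi$, we have $E(u)-E(u^*)=\E|\s-\pi|^2$. Put $\tilde x=x-\mu$. If $\tilde x=S=0$, then $\s-\pi=\sqrt A\,J\xi+O(A)$ in $L^2$. If $A=0$, then $\s-\pi=\tilde xJY+SW+o(|\tilde x|+S)$ in $L^2$, because $\sum_h\zeta_h=0$. This identifies the Taylor coefficients of the smooth function $E$:
\begin{equation}\label{eq:taylor}
E(u)-E(u^*)=a_0A+\tfrac12\big(a_1\tilde x^2+2a_2\tilde xS+a_3S^2\big)+O\big(A|u-u^*|+|u-u^*|^3\big).
\end{equation}
Clearly $a_0,a_1>0$. Given $Y$, the vector $W$ is a nonzero homogeneous quadratic function of $\zeta$. To see this, take $\zeta$ supported on a token with $\pi_\ell\le1/3$ and use \eqref{eq:ders}. Hence $W$ is not a multiple of $JY$, and $a_*>0$.

So $E(u)-E(u^*)\ge c|u-u^*|^2$ near $u^*$. An equilibrium near $u^*$ has $A=0$, because $\partial_AE>0$. It also has $\tilde x\partial_xE+S\partial_SE=0$, which forces $u=u^*$. The loss decreases strictly away from equilibria, so it is a strict Lyapunov function. All these estimates are locally uniform in $\mu$. This proves the stability claims, and the eigenvalues are read from \eqref{eq:flow} and \eqref{eq:taylor}.

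Let $y=\tilde x+a_2S/a_1$. Along a solution converging to $u^*$, we have $\dot A/A\to-4a_0/H$ and
\[
\dot y=-\frac{a_1}Hy+O(A+y^2+S^2),\qquad\frac{\dot S}S=-\frac4{H-1}\big(a_*S+a_2y+O(A+y^2+S^2)\big).
\]
Since $\dot S/S\to0$, we get $A=O(S^2)$. For large $\tau$, the right derivative of $|y|/S^2$ is then at most $-c|y|/S^2+C$, so $y=O(S^2)$. Therefore $\frac{\mathrm d}{\mathrm d\tau}S^{-1}=4a_*/(H-1)+O(S)$. This gives first $S=O(1/\tau)$, and then $S^{-1}=4a_*\tau/(H-1)+O(\log\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
By Lemma~\ref{lem:local} and continuous dependence over finite times, convergence to $u^*$ is an open condition on $(\mu,\eta)\in[0,\infty)^2$. It is thus enough to treat $\mu=0$ in (a) and $\eta=0$ in (b).

(a) Here $x\equiv0$ and $E=1-2/L+\E|\s|^2$. Each score has variance $A+(H-1)S/H$, and two heads have correlation $\varrho\ge-1/(H-1)$. The operator $A\partial_A+S\partial_S$ is half the derivative along a dilation of all scores. Hence, by Lemma~\ref{lem:corr},
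\[
\frac{\mathrm d}{\mathrm d\tau}\Big(A+\frac{H-1}HS\Big)=-\frac4H(A\partial_A+S\partial_S)E=-\frac4{H^2}\big[\Psi(1)+(H-1)\Psi(\varrho)\big]<0
\]
whenever $(A,S)\ne0$. The variance is a proper strict Lyapunov function, so $(A,S)\to0$.

(b) Here $A=S=0$, and $\s=\sigma(xY)$ for both activations. Let $\langle\cdot\rangle_x$ and $\mathrm{Var}_x$ be the mean and variance over tokens with weights $\sigma(xY)$. For $x,x'\ge0$, the product $\partial_x\sigma(xY)\cdot\partial_{x'}\sigma(x'Y)$ is a positive multiple of
\[
\mathrm{Var}_{x+x'}(Y)+\big(\langle Y\rangle_{x+x'}-\langle Y\rangle_x\big)\big(\langle Y\rangle_{x+x'}-\langle Y\rangle_{x'}\big).
\]
This is almost surely positive, since $\langle Y\rangle_x$ increases with $x$. So for $0\le x<\mu$,
\[
\partial_xE=-2\int_x^\mu\E\big[\partial_x\sigma(xY)\cdot\partial_{x'}\sigma(x'Y)\big]\,\mathrm dx'<0,
\]
and $x(\tau)\to\mu$.
\end{proof}

\subsection{Derivatives of the loss at the saddle}\label{app:saddle}

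\begin{proof}[Proof of Proposition~\ref{prop:pos}]
The inequality $\ls<\lb$ and the case $\mu=0$ are immediate from \eqref{eq:lambda}. Let $\mu>0$. Conditioning on $Y$ gives
\[
\ls=\frac{2\nu}H\,\E\sum_i\pi_i^2(1-2\pi_i)|e_i-\pi|^2 .
\]
In the following sums the indices $i,j,k$ are distinct. Substitute $1-2\pi_i=\sum_j\pi_j-\pi_i$ and $|e_i-\pi|^2=2\sum_j\pi_j^2+\sum_{j,k}\pi_j\pi_k$. The terms with only two indices cancel, and
\[
\sum_i\pi_i^2(1-2\pi_i)|e_i-\pi|^2=\sum_{i,j,k}\pi_i\pi_j\pi_k\big[4\pi_i\pi_j-\pi_i^2+\pi_i(1-\pi_i-\pi_j-\pi_k)\big].
\]
Put $T=\pi_1+\pi_2+\pi_3$ and $T_2=\pi_1^2+\pi_2^2+\pi_3^2$. Summing over the six orderings of each triple,
\begin{equation}\label{eq:triple}
\ls=\frac{4\nu}H\binom L3\,\E\big[\pi_1\pi_2\pi_3\,(T+T^2-3T_2)\big].
\end{equation}

Let $\E_0$ be the expectation over $\chi\sim\mathcal N(0,\mu^2I_L)$, and let $Z=\sum_\ell e^{\chi_\ell}$. The law of $\mu Y$ has density $e^{-\mu^2/2}Z/L$ with respect to this Gaussian. With $\pi=\sigma(\chi)$, consider the vector field in $(\chi_1,\chi_2,\chi_3)$ given by
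\[
\Phi_i=Z\pi_1\pi_2\pi_3\,(\pi_i-T/3),\qquad i\le3 .
\]
We have $\partial_i\log(Z\pi_1\pi_2\pi_3)=1-2\pi_i$ and $\partial_iT=\pi_i(1-T)$. Hence
\[
\operatorname{div}\Phi=Z\pi_1\pi_2\pi_3\,\big(\tfrac23T+T^2-3T_2\big).
\]
Integration by parts gives $\E_0\operatorname{div}\Phi=\mu^{-2}\E_0\sum_{i\le3}\chi_i\Phi_i$. This is nonnegative, because the $\chi_i$ and the $\pi_i$ are ordered in the same way. We subtract it from \eqref{eq:triple} for a lower bound, and use $T^2\le3T_2$ for an upper bound:
\begin{equation}\label{eq:twosided}
\frac{4\nu}{3H}\binom L3\E[\pi_1\pi_2\pi_3T]\ \le\ \ls\ \le\ \frac{4\nu}H\binom L3\E[\pi_1\pi_2\pi_3T].
\end{equation}
The left side is positive.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
We have $\Lambda(u^*)=\lambda$. The Jacobian $V'(u^*)$ acts on $\mathcal Z$ as multiplication by $\lambda$. All eigenvalues of its compression $\mathsf A$ to $\mathcal W$ have real part less than $\lambda$.
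\end{lemma}

\begin{proof}
At $u^*$, move the column $\chi_{:\epsilon}$ along a unit vector $a\in\R^H$, and denote derivatives in this direction by dots. Then $\frac12\ddot f=|\dot\s|^2-(e_\epsilon-\pi)^\top\ddot\s$.

If $a\perp\one$, then $\dot\s=0$. Also $\ddot\s=\partial_\epsilon^2\sigma/H$ for the softmax and $\ddot\s=\partial_\epsilon\sigma/H$ for the Bayes-softmax. By \eqref{eq:ders}, $-2\nu\Gamma_\star^\perp=\lambda$. If $a=\one/\sqrt H$, then $\ddot\s=\partial_\epsilon^2\sigma/H$ for both activations, so $-2\nu\Gamma_\star^\parallel\le\ls\le\lambda$. By \eqref{eq:taylor}, $\Gamma^\perp=0$ and $\Gamma^\parallel=a_0/H$. In particular $\Lambda(u^*)=\lambda$.

Since $Q=0$ at $u^*$, the Jacobian is block triangular. By \eqref{eq:grad}, $\nabla_{m'}\mathcal E$ vanishes on $\{m'=0\}$, so the $m'$-block decouples from the others. There are three diagonal blocks.
\begin{itemize}
\item The $Q$-block is $Q\mapsto-2(\Gamma Q+Q\Gamma)$ with $\Gamma\succeq0$. Its eigenvalues are nonpositive.
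\item The $(m\hat\theta,b)$-block is minus a Hessian at a minimum, because $\pi$ is the optimal prediction on $\{m'=0\}$. Its eigenvalues are nonpositive.
\item The $m'$-block is $m'\mapsto-2\Gamma m'-2\Gamma_\star m'\Sigma$. An eigenvalue $\nu'$ of $\Sigma$ gives the eigenvalue $\lambda\nu'/\nu$ on $\one^\perp$, and an eigenvalue at most $\lambda-2a_0/H$ on $\one$.
\end{itemize}
As $\lambda>0$, its generalized eigenspace is exactly $\mathcal Z$, and all other eigenvalues are smaller. The space $\mathcal M\oplus\mathcal Z$ is invariant and $\mathsf A$ represents the quotient map, which proves the last claim.
\end{proof}

Define
\begin{equation}\label{eq:kappa}
\kappa=\frac{H-1}{4a_*}\Big(\frac{a_2}{a_1}\partial_x\Lambda-\partial_S\Lambda\Big)(u^*).
\end{equation}
If $\mu=0$, then $a_2=0$ and the first term is omitted. Lemmas~\ref{lem:local} and~\ref{lem:lin} give $\Lambda(u(\tau))=\lambda-\kappa/\tau+O(\tau^{-2}\log\tau)$ for admissible $(\mu,\eta)$. So there is a constant $c_\eta$ such that
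\begin{equation}\label{eq:int}
\int_0^\tau\Lambda(u(\tau'))\,\mathrm d\tau'=\lambda\tau-\kappa\log\tau-c_\eta+o(1)\qquad(\tau\to\infty).
\end{equation}

\subsection{Escape of SGD from the saddle}\label{app:escape}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write $u_t,z_t,w_t$ for the components of the SGD state and $u(\tau)$ for the solution of \eqref{eq:flow}.

\emph{Step 1: a good event.} Let $\mathcal K$ be the set of states within distance $2$ of the curve $u(\cdot)$. Stop the martingale of Lemma~\ref{lem:step} when $\omega_t$ leaves $\mathcal K$. Consider the event
\[
|p-I|\le Bd,\quad|\omega_0-u(0)|\le Bd,\quad|z_0|\ge d/B,\quad|M_t|\le\rho^{1/4}d(1+\gamma t)\ \text{ for all }t .
\]
Doob's inequality on the ranges $\gamma t\le2^j$, $j\ge0$, shows that the last condition fails with probability at most $C\sum_j\rho^{1/2}2^{-j}\to0$. The first three conditions concern Gaussian matrices, and $z_0/d$ has a nondegenerate Gaussian limit in $\mathcal Z$. So the probability of the event tends to one as $D\to\infty$ and then $B\to\infty$.

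From now on we argue deterministically on this event, with $B$ fixed and $D$ large. Constants without the subscript $B$ do not depend on $B$, while terms $o(1)$ may. We consider only $\gamma t\le(\log D)^2$, so that $|M_t|\le d^{1/2}$. Step 3 shows that this range is long enough.

Let a tilde denote subtraction of the corresponding component of $M_t$, and put $\beta_t=|u_t-u^*|+|v_t|+\rho$. Lemmas~\ref{lem:step} and~\ref{lem:lin} and equation \eqref{eq:Lambda} give, until the exit from $\mathcal K$,
\begin{align}
\tilde u_{t+1}-\tilde u_t&=\gamma\big[V(u_t)+O(\rho+|v_t|+d^{1/2})\big],\label{eq:U}\\
\tilde z_{t+1}-\tilde z_t&=\gamma\big[\Lambda(u_t)\tilde z_t+O(|\tilde v_t|^2)+o(d)(1+\gamma t)\big],\label{eq:Z}\\
\tilde w_{t+1}-\tilde w_t&=\gamma\big[\mathsf A\tilde w_t+O(\beta_t|\tilde v_t|)+O_B(d)(1+\gamma t)\big].\label{eq:W}
\end{align}

\emph{Step 2: stability of the exchangeable part.} We use the following form of stability under persistent perturbations.
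\begin{itemize}
\item[(S)] For every $\beta\in(0,1)$ there are $T_\beta$ and $\delta_\beta\in(0,\beta)$ with this property for large $D$. If $|v_s|\le\delta_\beta$ for all $s<t$, then $|u_t-u(\gamma t)|\le\beta$ when $\gamma t\le T_\beta$, and $|u_t-u^*|\le\beta$ when $\gamma t\ge T_\beta$.
\end{itemize}
By Lemma~\ref{lem:local}, there are $\bar\beta<\beta$ and $T$ such that solutions started within $\bar\beta$ of $u^*$ stay within $\beta/2$ of it, and are within $\bar\beta/2$ after time $T$. Choose $T_\beta$ with $|u(\tau)-u^*|\le\bar\beta/2$ for $\tau\ge T_\beta$. Over a time window of length at most $\max(T,T_\beta)+1$, equation \eqref{eq:U} and Gronwall's lemma keep $u_t$ within $C_\beta(\delta_\beta+o(1))$ of the solution with the same starting point. Choose $\delta_\beta$ so that this is less than $\bar\beta/4$. Applying the estimate on $[0,T_\beta]$, and then on successive windows of length $T$, proves (S).

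\emph{Step 3: growth of the splitting mode.} By Lemma~\ref{lem:lin}, there are $c\in(0,\lambda/4)$ and a Euclidean norm $\|\cdot\|$ on $\mathcal W$ such that $\|I+\gamma\mathsf A\|\le1+\gamma(\lambda-4c)$ for small $\gamma$. Fix $\beta$ so small that $\beta_t\le3\beta$ has two consequences: $|\Lambda(u_t)-\lambda|\le c$, and the term $O(\beta_t|\tilde v_t|)$ in \eqref{eq:W} has norm at most $c(|\tilde z_t|+\|\tilde w_t\|)$. Define
\[
G_t=\prod_{s<t}\big(1+\gamma\Lambda(u_s)\big),\qquad Z_t=G_t|z_0|,\qquad n_t=\|\tilde w_t\|/Z_t .
\]
Let $t_1$ be the first $t$ with $Z_t\ge\delta_1$, where the small constant $\delta_1$ is chosen below. We prove by induction that for $t\le t_1$,
\begin{equation}\label{eq:boot}
|\tilde z_t|\le2Z_t,\qquad|v_t|\le\delta_\beta .
\end{equation}
This holds at $t=0$. Assume it holds before step $t\le t_1$. By (S), these earlier states lie in $\mathcal K$, and $\beta_s\le3\beta$ when $T_\beta\le\gamma s<\gamma t$. Hence
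\begin{equation}\label{eq:growth}
C^{-1}e^{2c\gamma(s'-s)}\le Z_{s'}/Z_s\le e^{C\gamma(s'-s)}\qquad(s\le s'\le t).
\end{equation}
Since $Z_0\ge d/B$ and $Z_t\le2\delta_1\le1$, this implies $\gamma t\le C\log D$.

Up to time $T_\beta+\gamma$, equation \eqref{eq:W} and Gronwall's lemma give $n_s\le C_B$. After time $T_\beta$, dividing \eqref{eq:W} by $Z_{s+1}\ge(1+\gamma(\lambda-c))Z_s$ gives
\[
n_{s+1}\le(1-c\gamma)n_s+C\gamma\beta_s+C_B\gamma e^{-c\gamma s}.
\]
Therefore, for $s\le t$,
\begin{equation}\label{eq:n}
n_s\le C_Be^{-c\gamma s/2}+C\sum_{j<s}\gamma e^{-c\gamma(s-j)}\beta_j\le C_Be^{-c\gamma s/2}+C .
\end{equation}
We have $Z_s\le\min(1,Bde^{C\gamma s})\le(Bde^{C\gamma s})^\vartheta$ for every $\vartheta\in(0,1)$. So there is a fixed $\vartheta\in(0,\frac12]$ with $e^{-c\gamma s/2}Z_s\le C_Bd^\vartheta$. It follows that $|\tilde v_s|^2/Z_s\le CZ_s+C_Bd^\vartheta$ for $s<t$.

Now divide \eqref{eq:Z} by $Z_{s+1}$ and sum over $s<t$. Using \eqref{eq:growth},
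\begin{equation}\label{eq:zapprox}
\frac{|\tilde z_t-G_tz_0|}{Z_t}\le\sum_{s<t}\gamma\big(CZ_s+C_Bd^\vartheta+o(1)e^{-c\gamma s}\big)\le CZ_t+o(1).
\end{equation}
Together with \eqref{eq:n}, this gives
\begin{equation}\label{eq:v}
|v_t|\le CZ_t+C_Bd^\vartheta .
\end{equation}
Choose $\delta_1$, independently of $B$, so that for large $D$ the right side of \eqref{eq:zapprox} is at most $\frac12$ and that of \eqref{eq:v} is at most $\delta_\beta$. This closes the induction.

\emph{Step 4: proof of (i).} The function $\diam$ is a norm on $\mathcal Z$, and $\diam z_t\le\diam m_t\le C|v_t|$. By \eqref{eq:zapprox} and \eqref{eq:v},
\[
C^{-1}Z_t-o(1)\le\diam m_t\le CZ_t+o(1)\qquad(t\le t_1).
\]
Let $\delta_0$ be a small multiple of $\delta_1$, and let $t^*=\ts/\gamma$. For $\delta\le\delta_0$ we get $t^*\le t_1$ and $\delta/C\le Z_{t^*}\le C\delta$, where the upper bound uses step $t^*-1$. Thus $\log G_{t^*}=\frac12\log D+O_{B,\delta}(1)$.

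Take any $\beta'\in(0,1)$. By \eqref{eq:growth} and \eqref{eq:v}, $|v_s|\le\delta_{\beta'}$ for $\gamma s\le\ts-C_{\beta'}$. By (S), $|u_s-u^*|\le\beta'$ for $T_{\beta'}\le\gamma s\le\ts-C_{\beta'}$. Hence
\[
\log G_{t^*}=\big(\lambda+O(\beta'+\gamma)\big)\ts+O_{\beta'}(1).
\]
Since $\beta'$ is arbitrary, $\ts/\log D\to1/(2\lambda)$. This proves (i).

\emph{Step 5: tracking the slow relaxation.} Let $\Delta_t=\tilde u_t-u(\gamma t)$, and let $\mathsf A_0$ be the restriction of $V'(u^*)$ to $\mathcal M$. By Lemma~\ref{lem:local}, $\mathsf A_0$ has a simple eigenvalue $0$ and its other eigenvalues are negative. So $\mathcal M$ has a norm in which $\|I+\gamma\mathsf A_0\|\le1$ for small $\gamma$. The same lemma gives $|u(\tau)-u^*|\le C/(1+\tau)$. By \eqref{eq:U} and \eqref{eq:v}, for $t<t_1$,
\[
\|\Delta_{t+1}\|\le\Big(1+\frac{C_0\gamma}{1+\gamma t}+C_0\gamma\|\Delta_t\|\Big)\|\Delta_t\|+\gamma\big(C\rho+CZ_t+C_Bd^\vartheta\big).
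\]
The discretization error of $u(\cdot)$ is included in the term $C\gamma\rho$.

As long as $\sum_{s<t}\gamma\|\Delta_s\|\le1$, the product of the growth factors from step $s$ to step $t$ is at most $C(1+\gamma(t-s))^{C_0}$. With \eqref{eq:growth} and $\gamma t\le C\log D$, this gives
\[
\|\Delta_t\|\le CZ_t+C_B(\rho+d^\vartheta)(\log D)^{C_0+1}.
\]
Take $K=C_0+3$ and assume $\rho\le(\log D)^{-K}$. Then
\begin{equation}\label{eq:track}
\|\Delta_t\|+\sum_{s\le t}\gamma\|\Delta_s\|\le CZ_t+o(1).
\end{equation}
Decrease $\delta_1$, and with it $\delta_0$, so that the right side is less than $1$. By induction, \eqref{eq:track} then holds for all $t\le t_1$.

\emph{Step 6: proof of (ii).} By \eqref{eq:v} and \eqref{eq:track}, $\beta_s\le C/(1+\gamma s)+CZ_s+o(1)$. Since $\ts\to\infty$, the first inequality in \eqref{eq:n} gives $n_{t^*}\le C\delta+o(1)$. With \eqref{eq:zapprox}, for large $D$,
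\[
v_{t^*}=G_{t^*}z_0+O(\delta^2).
\]
A single step changes $m$ by $o(1)$, so $\diam m_{t^*}=\delta+o(1)$. Therefore
\begin{equation}\label{eq:G}
G_{t^*}\diam z_0=\delta\,(1+O(\delta)).
\end{equation}
The last two displays give \eqref{eq:shape}, because $m'$ is a component of $v$.

Finally, \eqref{eq:track}, $\gamma\log D\to0$ and \eqref{eq:int} give
\[
\log G_{t^*}=\int_0^{\ts}\Lambda(u(\tau))\,\mathrm d\tau+O(\delta)=\lambda\ts-\kappa\log\ts-c_\eta+O(\delta).
\]
By part (i), $\log\ts=\log\log D-\log(2\lambda)+o(1)$. Comparing with \eqref{eq:G} proves \eqref{eq:time}, with $C_\eta=c_\eta-\kappa\log(2\lambda)$. None of $\delta_0,C,K$ depends on $B$, so we may let $B\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
The number of sequences is $N_b\ts/\gamma=D\ts/\alpha$. If no pair $(\rho_0,D_0)$ worked, there would be a sequence with $D\to\infty$ and $\rho\to0$ along which Theorem~\ref{thm:main}(i) fails.
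\end{proof}

\subsection{Constants for the two activations}\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
\emph{Centred signal.} If $\mu=0$, then $\pi$ is uniform and \eqref{eq:lambda} gives the two rates. Write $\lambda=2\nu j_0/H$, so that $j_0=(L-1)(L-2)/L^3$ for the softmax and $j_0=(L-1)/L^2$ for the Bayes-softmax.

Let $P_L$ be the centring projector on $\R^L$ and $g\sim\mathcal N(0,I_L)$. The vector $2HL\,W$ is a sum of $H-1$ independent copies of a centred vector. That vector is $P_L(P_Lg)^{\odot2}$ for the softmax and $P_Lg^{\odot2}$ for the Bayes-softmax. Its second moment is $2(L-1)(1-2/L)$ in the first case and $2(L-1)$ in the second. So in both cases
\[
a_*=a_3=(H-1)j_0/H^2 .
\]

Take $A=0$. The scores are independent of $\epsilon$ and exchangeable over tokens, and $f=1-2\s_\epsilon+|\s|^2$. Hence $\Gamma_\star^\perp=\Gamma^\perp/L-\E\ddot\s_1$, where dots denote derivatives of $\chi_{:1}$ along a unit vector $a\perp\one$. Also $\Gamma^\perp=a_3S/(H-1)+o(S)$. Define $q$ by $\E\ddot\s_1=(j_0/H)(1-qS)+o(S)$. Then \eqref{eq:Lambda} and \eqref{eq:kappa} give
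\[
\kappa=\frac12\Big(1+\frac\nu L\Big)+\frac{\nu Hq}2 .
\]

For the softmax, write $\sigma(\chi_h)_\ell=1/L+\varphi_\ell$ for one head $h$. Then
\[
HL\,\E\ddot\s_1=\E\sum_\ell\sigma_\ell(1-\sigma_\ell)(1-2\sigma_\ell)=\frac{(L-1)(L-2)}{L^2}-\frac{3(L-2)}L\E|\varphi|^2+o(S).
\]
Since $\E|\varphi|^2=\frac{L-1}{L^2}\frac{H-1}HS+o(S)$, we get $q=3(H-1)/(HL)$.

For the Bayes-softmax, $\ddot\s_1=\s_1(1-\s_1)\big(\langle a^2\rangle-2\s_1\langle a\rangle^2\big)$, where $\langle\cdot\rangle$ averages over heads with weights proportional to $e^{\chi_{h1}}$. By symmetry between the heads, the first term has mean $(1-\E|\s|^2)/(HL)=j_0/H+O(S^2)$. Since $\E\langle a\rangle^2=S/H^2+o(S)$, we get $q=2/(HL)$. The two values of $\kappa$ follow.

\emph{Strong mean.} Let $j\in\{2,3\}$, and let $\varphi$ be a function of $\pi$ with $(\pi_1\cdots\pi_j)^2\le\varphi\le\pi_1\cdots\pi_j$. In the notation of Appendix~\ref{app:saddle}, $\E\varphi=L^{-1}e^{-\mu^2/2}\E_0[Z\varphi]$. For an upper bound,
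\[
\E_0[Z\varphi]\le\E_0\big[Z(\pi_1\cdots\pi_j)^{1/j}\big]=\E_0\,e^{(\chi_1+\dots+\chi_j)/j}=e^{\mu^2/2j}.
\]
For a lower bound, restrict to the event that $\chi_1,\dots,\chi_j\in[\mu^2/j,\mu^2/j+1]$ and all other coordinates are negative. Its probability is at least $c\mu^{-j}e^{-\mu^2/2j}$, and on it $Z\varphi\ge ce^{\mu^2/j}$. Thus
\[
\E\varphi=\exp\Big(-\frac{\mu^2}2\Big(1-\frac1j\Big)+O(\log\mu)\Big).
\]
By \eqref{eq:twosided}, $\ls$ is comparable to $\E[\pi_1\pi_2\pi_3T]$, which is the case $j=3$. For the Bayes-softmax, $\lb=\frac{2\nu}H\E\sum_i\pi_i^2|e_i-\pi|^2$, and $|e_i-\pi|^2$ lies between $\sum_{k\ne i}\pi_k^2$ and $L$ times this sum. So $\lb$ is comparable to $\E[\pi_1^2\pi_2^2]$, which is the case $j=2$.
\end{proof}

\end{document}
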